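# SCALEDGD BEYOND UNIT STEP SIZE: SPURIOUS CYCLES AND THE LIMIT OF STEP-SIZE UNIVERSALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given an eigengap, scaled gradient descent (ScaledGD) almost surely finds the best rank-$k$ approximation of a positive definite matrix at every step size $\eta\in(0,1)$. Past $\eta=1$ its minimizers become unstable, but only in directions that change the scale of the factor. The directions that change its column space remain stable up to $\eta=2$. We ask whether the column space still converges almost surely to the leading eigenspace, and we show that this guarantee fails at every $\eta>1$. For each $\eta\in(1,2]$, rank-one ScaledGD on a topologically generic target $I+\varepsilon H$ near the identity has infinitely many attracting periodic orbits in the span of the two *bottom* eigenvectors. At every rank, there are also targets with arbitrarily large eigengap ratio on which Gaussian initialization leads, with probability $1-e^{-cn}$, to a periodic orbit orthogonal to the entire leading eigenspace. The step sizes that guarantee subspace recovery for every spectrum are therefore exactly $0<\eta\le1$. The proof reduces large excursions of the norm to an explicit relation between angles, and concatenates excursions to cancel unstable multipliers one at a time.

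## 1 INTRODUCTION

ScaledGD (Tong et al., 2021) minimizes $\frac14\|M-XX^\top\|_F^2$ over $X\in\mathbb R^{n\times k}$ by the iteration

$$X_{t+1}=(1-\eta)X_t+\eta MX_t(X_t^\top X_t)^{-1}.\tag{1}$$

Anonymous (2026) proved that a single interval of step sizes serves all targets. If $M\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ with $\lambda_k>\lambda_{k+1}$, then (1) converges almost surely to a minimizer whenever $0<\eta<1$. Their analysis splits the dynamics into subspace selection and scale recovery.

These two parts have different stability thresholds. By their Lemma A.9, the normal multipliers of (1) at a minimizer are

$$\underbrace{1-2\eta}_{\text{scale}},\qquad \underbrace{1-\eta(1-\lambda_j/\lambda_i)}_{\text{subspace}}\quad(i\le k<j).\tag{2}$$

Only the first leaves $(-1,1)$ at $\eta=1$. The others stay inside for all $\eta\le2$. Moreover, the scale is dispensable: once the leading eigenspace is known, a $k\times k$ eigenvalue problem gives the optimal approximation. This suggests that the useful range of step sizes could be twice the known one. We ask:

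*Does subspace selection survive when scale recovery fails?*
*If not, where does the column space go?*

Local instability does not decide this question, since an iterate can oscillate inside the correct subspace. Ordinary gradient descent does so just past its stability threshold in rank-one factorization (Moon, 2026). A negative answer requires a set of initializations of positive measure that never finds that subspace.

**Contributions.**

- *(i) Generic spurious cycles.* For every $\eta\in(1,2]$, Theorem 3.1 gives attracting periodic orbits in the bottom eigenplane. They exist for an open dense set of targets $I+\varepsilon H$ with $\varepsilon$ small, and generically there are infinitely many.
- *(ii) Failure with high probability at every rank.* Theorem 3.2 gives targets with arbitrarily large $\lambda_k/\lambda_{k+1}$ on which Gaussian initialization loses all $k$ leading eigenvectors.
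- *(iii) The exact universal range.* Corollary 3.3 identifies $(0,1]$ as the set of step sizes that guarantee subspace recovery independently of the spectrum.

## 2 RELATED WORK

Table 1 lists the closest results. They concern different methods and initializations.

Table 1: Long-run behavior at a fixed step size.

| Work | Method | Step size | Conclusion |
|---|---|---|---|
| Jedra & Shah (2025) | ScaledGD, rank one | $\eta=1/2$ | Global convergence |
| Anonymous (2026) | ScaledGD, rank $k$ | $0<\eta<1$ | Almost-sure convergence |
| Moon (2026) | GD, rank-one target of norm one | $1<\eta<\sqrt5-1$ | Two-cycle aligned with the target, from an explicit region |
| This work | ScaledGD, rank $k$ | Every $\eta\in(1,2]$ | Attraction to cycles orthogonal to the leading eigenspace |

**Underparameterized ScaledGD.** Li et al. (2025) study a weak optimality condition, and Jedra & Shah (2025) relate the rank-one iteration to Heron's method. The determinant ascent inequality of Anonymous (2026, Lemma B.2) holds for $0<\eta\le1$. Our results show that no other argument can extend subspace recovery beyond that interval. That paper also identifies (1), in whitened coordinates, with gradient descent on an objective whose nonminimizing critical points are strict saddles. Up to sign, this objective is the information criterion of Miao & Hua (1998). Our cycles are therefore also attractors of plain gradient descent on it.

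**Gradient descent past the stability threshold.** Periodic and chaotic behavior in unpreconditioned factorization models is studied by Chen & Bruna (2023), Ghosh et al. (2025), Hofmann (2026), and Moon (2026). Liang & Montúfar (2025) exhibit chaos and fractal convergence boundaries. The cycles constructed here attract open sets while discarding the dominant signal, and they occur arbitrarily close to the threshold. We know of no earlier result of this kind for ScaledGD.

**Coexistence of attracting orbits.** Our closing argument uses the mechanism of Gavrilov & Shilnikov (1972–73) and Newhouse (1974): a long stay near an area-contracting saddle, followed by a tangency, creates a sink. The Baire argument is also Newhouse's. Our singular limit resembles the anti-integrable limit of Aubry & Abramovici (1990), and the steering argument is in the spirit of the blenders of Bonatti & Díaz (1996). The work here is to realize these mechanisms in (1) at each prescribed step size, with only the spectrum free to vary. On an eigenline, (1) reduces to a Boole-type map, a classical family (Letac, 1977; Ishitani, 2013).

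## 3 SETTING AND MAIN RESULTS

→ SUBSPACE RECOVERY. Throughout, $M\succ0$. Let $P_t$ be the orthogonal projector onto $\operatorname{range}(X_t)$. When $\lambda_k>\lambda_{k+1}$, let $P_\star$ project onto the leading $k$-dimensional eigenspace. A step size is *universal at rank $k$* if, for every such $M$ of any dimension $n>k$, we have $P_t\to P_\star$ for Lebesgue-almost every $X_0$.

A periodic orbit is *attracting* if the Jacobian over one period has spectral radius below one. Such an orbit attracts an open set and persists under small changes of $M$ and $\eta$. A set is *residual* if it contains a countable intersection of open dense sets.

→ SPURIOUS CYCLES.

**Theorem 3.1** (Generic cycles in the bottom eigenplane). *Fix $1<\eta\le2$ and $k=1$. Let $H$ be a symmetric $n\times n$ matrix, $n\ge2$, whose two smallest eigenvalues are simple, and let $\mathcal E$ be the span of their eigenvectors. There is $\varepsilon_\star>0$ such that the following hold for $M=I_n+\varepsilon H$.*

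*(i) For $\varepsilon$ in an open dense subset of $(0,\varepsilon_\star)$, iteration (1) has an attracting periodic orbit that lies in $\mathcal E$ and contains no eigenvector.*

*(ii) For $\varepsilon$ in a residual subset of $(0,\varepsilon_\star)$, it has infinitely many such orbits.*

For $n\ge3$, these orbits are orthogonal to every leading eigenvector. The next theorem shows that neither a large gap nor random initialization restores the guarantee.

**Theorem 3.2** (Loss of the leading eigenspace). *Fix $1<\eta\le2$, $k\ge1$, and $R>1$. There are $\mu_1>\mu_2>\mu_3>0$ with $\mu_1>R\mu_2$, and $c>0$, with the following property. For every large $n$, there is a symmetric $n\times n$ matrix $M$ whose eigenvalues are $\mu_1,\mu_2,\mu_3$, the first with multiplicity $k$, such that if $X_0$ has independent $N(0,1/n)$ entries, then with probability at least $1-e^{-cn}$:*

*(i) all iterates are well defined and converge geometrically to a periodic orbit of full column rank;*

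*(ii) $\|P_\star P_t\|_2\to0$ geometrically.*

*The same holds, with another choice of $M$, for $X_0=M\Omega$, where $\Omega$ has independent $N(0,1/n)$ entries.*

On this event $\|(I-P_t)M\|_2\to\mu_1$. Thus every approximation with columns in $\operatorname{range}(X_t)$ eventually has spectral error more than $R$ times the optimum.

**Corollary 3.3** (Exact universal range). *For every $k\ge1$, a step size $\eta>0$ is universal at rank $k$ if and only if $\eta\le1$.*

Genericity in Theorem 3.1 is topological. We do not estimate the measure of the set of targets or the sizes of the basins. Theorem 3.2 uses repeated eigenvalues and matches the scale of the target to the variance of the initialization.

## 4 THE EXCURSION STRUCTURE OF SCALEDGD

→ GRAM DYNAMICS. Write $M=\operatorname{diag}(\mu_1I,\dots,\mu_qI)$ and split $X$ into corresponding row blocks $X^{(i)}$. Put $G_i=X^{(i)\top}X^{(i)}$ and $G=\sum_iG_i$. One step of (1) gives

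$$X^{(i)}_+=X^{(i)}N_i,\qquad G_i^+=N_iG_iN_i,\qquad N_i=(1-\eta)I_k+\eta\mu_iG^{-1}.\tag{3}$$

The Gram recursion is smooth on tuples of symmetric matrices with $G\succ0$, and it does not involve the block sizes. For $k=1$ we write $w_i$ and $g$ for $G_i$ and $G$.

**Lemma 4.1** (Lifting to rank $k$). *Suppose the Gram recursion with $k=1$ has an attracting periodic orbit through a nonnegative point $(w_i)$. For every $k$ there is a neighborhood $\mathcal N$ of $(w_iI_k)$, independent of the block sizes, with the following property. If the Gram tuple of $X_0$ lies in $\mathcal N$, then $X_t$ is well defined and converges geometrically to a periodic orbit of full column rank. The blocks with $w_i=0$ vanish on this orbit.*

→ NORMAL FORM. Set $\alpha=\eta-1\in(0,1]$ and $k=1$. Multiplying all $\mu_i$ and $w_i$ by one positive constant preserves (3). After such a scaling and a smooth change of the parameter $\varepsilon$, we may assume in Theorem 3.1 that the numbers $\hat\mu_i=\eta\mu_i/\alpha$ are

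$$1+\varepsilon\theta_1,\ \dots,\ 1+\varepsilon\theta_{n-2},\ 1+\varepsilon,\ 1-\varepsilon,\qquad\theta_j>1,$$

with the $\theta_j$ fixed. The recursion is $w_i^+=\alpha^2(1-\hat\mu_i/g)^2w_i$.

The face $w_1=\dots=w_{n-2}=0$ is invariant. On it, write $(w_{n-1},w_n)=g(\cos^2\varphi,\sin^2\varphi)$ with $0<\varphi<\pi/2$. The resulting planar map $T_\varepsilon$ is

$$g_+=\frac{\alpha^2}{g}\big[(g-1)^2-2\varepsilon(g-1)\cos2\varphi+\varepsilon^2\big],\qquad\tan\varphi_+=\Big|\frac{g-1+\varepsilon}{g-1-\varepsilon}\Big|\tan\varphi.\tag{4}$$

Along the face the full Jacobian is block triangular. Its transverse multipliers over an orbit segment are

$$m_j=\prod_t\alpha^2\Big(1-\frac{1+\varepsilon\theta_j}{g_t}\Big)^2,\qquad1\le j\le n-2.\tag{5}$$

→ EXCURSIONS. When $g=1+O(\varepsilon)$, one step turns the iterate and nearly annihilates it. The next step sends $g$ to order $\varepsilon^{-2}$, from which it descends with almost no further turning. To describe this, write $\varepsilon=\varepsilon_0e^p$ with $|p|\le1$. Define *gate coordinates* $\xi=(\varphi,\psi)\in\mathcal D:=(0,\pi/2)\times(0,\pi)$ by

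$$g=1+\varepsilon y,\qquad y=\cos2\varphi-\sin2\varphi\cot\psi,\tag{6}$$

and define *outer coordinates* $(\varphi,-\frac12\log(\varepsilon_0^2g))$. Let $\langle x\rangle$ denote the distance from $x$ to $\pi\mathbb Z$. Every $o(1)$ below refers to $\varepsilon_0\to0$.

**Lemma 4.2** (Excursion normal form). *The following estimates hold in $C^1$ with respect to $(\varphi,\psi,p)$, on any prescribed compact subset of the stated domain.*

*(i) Let $\mathcal F$ be $T_\varepsilon^2$, written from gate to outer coordinates. On $\mathcal D\cap\{\psi-\varphi\notin\frac\pi2\mathbb Z\}$,*

$$\mathcal F(\xi,p)=\Big(\langle\psi-\varphi\rangle,\ p+\log\frac{\sin2\varphi}{\sin\psi}\Big)+o(1).$$

*(ii) For every $c\in\mathbb R$, some iterate $T_\varepsilon^m$, with $m=m(c,\varepsilon_0)$, has a smooth right inverse $\mathcal G_c$ from gate to outer coordinates such that, on $\mathcal D$,*

$$\mathcal G_c(\xi,p)=(\varphi,c)+o(1).$$

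*The angle varies by $o(1)$ during these $m$ steps.*

A *passage with label $c$* is a pair $\xi,\xi'$ satisfying $\mathcal F(\xi,p)=\mathcal G_c(\xi',p)$. It is a true orbit segment from $\xi$ to $\xi'$. Since $\mathcal G_c$ is a right inverse of a smooth map, $D\mathcal G_c$ is invertible. The Jacobian of the passage is therefore $(D\mathcal G_c)^{-1}D\mathcal F$, which is a nonzero multiple of

$$\widetilde J(\xi,\xi',p):=\operatorname{adj}\big(D\mathcal G_c(\xi',p)\big)D\mathcal F(\xi,p)=\begin{pmatrix}0&0\\2\cot2\varphi&-\cot\psi\end{pmatrix}+o(1).\tag{7}$$

Both lemmas are proved in §A.

## 5 CONSTRUCTION OF ATTRACTING CYCLES

The construction has two stages. We first find a sequence of passages that contracts planar area and every transverse direction. We then close it into a cycle whose planar Jacobian has trace zero. Only one parameter, $p$, is available, so each adjustment must fit inside the arbitrarily short interval left by the previous ones. The proofs are in §B.

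### 5.1 Building blocks

In the limit $\varepsilon_0\to0$, a passage satisfies

$$\sin\psi=e^{p-c}\sin2\varphi,\qquad\varphi'=\langle\psi-\varphi\rangle.\tag{8}$$

Call it *regular* if $\cot\psi\ne0$. Then (8) locally defines $\psi=\psi_c(\varphi,p)$ and $\varphi'=f_c(\varphi,p)$. When $0<\psi-\varphi<\pi/2$,

$$\partial_\varphi f_c=2\tan\psi\cot2\varphi-1,\qquad\partial_pf_c=-\partial_cf_c=\tan\psi.\tag{9}$$

Any two angles with $\varphi+\varphi'\ne\pi/2$ are joined at $p=0$ by a regular limiting passage with $\psi=\varphi+\varphi'$. We denote it by $\varphi\to\varphi'$. A *word* is a finite list of labels, each with a chosen regular branch.

→ A CONTRACTING BLOCK. Set $\varphi_1=\pi/8$ and define $\varphi_0$ by $\tan^3\varphi_0=\tan\varphi_1$. Let $A$ be the word $\varphi_1\to\varphi_0\to\varphi_1$, with limiting angle map $f_A$. Since $0.74<\tan\varphi_0<0.75$, both passages have

$$\tan\psi=\tau:=\tfrac12\tan2\varphi_0\in(1.63,1.72).$$

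By (9), $\partial_\varphi f_A=0$ and $\partial_pf_A=\tau$ at $(\varphi_1,0)$. Fix a small $r\in(0,1/4)$ and put $J=[\varphi_1-r,\varphi_1+r]$. For $\varphi\in J$ and $|p|\le r$, we may assume that all angles in $A$ are below $\pi/4$, that its first passage has $|\partial_\varphi\psi_c|\le3.5$, and that

$$|\partial_\varphi f_A|\le1/20,\qquad1.6\le\partial_pf_A\le1.8.\tag{10}$$

→ EXPANDING PASSAGES. Fix $\varphi_2\in(3\pi/8-r/4,\,3\pi/8)$ so close to $3\pi/8$ that both $\varphi_1\to\varphi_2$ and $\varphi_2\to\varphi_1$ satisfy

$$\tan\psi>10,\qquad|\cot2\varphi|>0.9.\tag{11}$$

→ CANCELLING BLOCKS. Let $m_0$ be the determinant of the planar Jacobian of a segment, in gate coordinates. Define the test functions

$$\Delta_0=\det D\mathcal F,\qquad\Delta_j=y-\theta_j\quad(1\le j\le n-2).$$

If $\Delta_j$ vanishes at the start of one passage of a segment, then $m_j=0$ for that segment.

**Lemma 5.1** (Cancelling blocks). *For each $0\le j\le n-2$ there is a word $K_j$ of at most three regular passages that, in the limit and at $p=0$, leads from $\varphi_1$ to $\varphi_1$. At a designated passage of $K_j$, the limiting value of $\Delta_j$ has a simple zero at $\varphi_1$ as a function of the angle entering $K_j$.*

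→ ORDER OF CONSTANTS. Choose compact neighborhoods of the data $(\varphi,p,c)$ of these finitely many passages on which regularity and (11) persist. For $A$, let them include the ranges in (10). Choose a compact interval $\Sigma\subset(0,\pi)$ whose interior contains $\pi/2$ and all resulting values of $\psi$. Choose $L\ge10$ so that $L/2$ bounds $|\tan\psi|$, $|2\cot2\varphi|$, and the first derivatives of $f_c$ and $\psi_c$ on these neighborhoods.

Next take $\delta>0$ sufficiently small in terms of these choices. For the expanding passages, allow labels from a finite $\delta/L$-net of their neighborhoods. Together with the labels of $A$ and the $K_j$, and the closing label $c_\star=\log\sin2\varphi_2$, this gives a finite set of labels. Finally take $\varepsilon_0$ sufficiently small. All parameter intervals below are closed, nondegenerate subintervals of $[-\delta^2,\delta^2]$. The bound on $\varepsilon_0$ does not depend on them.

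### 5.2 Amplification and cancellation

A word is *tame over $I$* if it has a $C^1$ family of orbit segments, indexed by $(z,s,p)\in J\times\Sigma\times I$, leading from $(z,v(z,s,p))$ to $(u(z,s,p),s)$, with $v\in\Sigma$ and

$$|u_z|\le1/10,\qquad|v_z|\le4,\qquad|u_s|,|v_s|\le1/100.\tag{12}$$

Thus we prescribe the first coordinate at entrance and the second at exit. We also require all its passages to lie in the neighborhoods fixed above. A *loop* is a concatenation of tame words whose exit angles $u$ lie in $J$.

**Lemma 5.2** (Amplification). *For every interval $I=[p_-,p_+]$ and $i\in\{1,2\}$, there is a word $V_i$, tame over $I$, with $|u-\varphi_i|\le9L^2\delta$ and the following property: for all $z$ and $s$, we have $u-\varphi_i\ge\delta$ at one endpoint of $I$ and $u-\varphi_i\le-\delta$ at the other. Each $V_1K_j$ is tame with exit angle in $J$. The word $V_i$ can be chosen to begin with arbitrarily many copies of $A$.*

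**Lemma 5.3** (Concatenation). *Consider $N$ tame words over $I$, all but possibly the last having exit angle in $J$. For each $(z,s,p)$, their segments join in a unique way into a segment with entrance angle $z$ and exit coordinate $s$. This segment depends continuously on $(z,s,p)$. For a loop, the same holds with periodic boundary conditions. At a common $p$, the $i$th junction points of any two such segments, $0<i<N$, differ by at most $2^{-\min(i,N-i)}$ in the norm $\max(|\varphi|,|\psi|/10)$.*

Amplification makes a test function change sign across any parameter interval, so one multiplier vanishes at some parameter. Repeating the resulting loop keeps that multiplier small while the next one is treated.

**Proposition 5.4** (Simultaneous contraction). *Every interval $I$ contains an interval $I'$ with a loop $W$ over $I'$ such that $|m_j|\le1/2$ for all $0\le j\le n-2$, along every segment of $W$.*

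### 5.3 Closing the orbit

The final passage has $\psi$ near $\pi/2$. At $\psi=\pi/2$, the shift $g$ equals the Rayleigh quotient, as in the zigzag step of steepest descent (Akaike, 1959). The lower right entry of (7) changes sign there, which lets us make the trace vanish.

**Proposition 5.5** (Attracting cycles in every interval). *For every interval $I$ and every $N$, there is $p\in I$ at which the Gram recursion has an attracting periodic orbit of minimal period at least $N$. On this orbit $w_1=\dots=w_{n-2}=0$ and $w_{n-1},w_n>0$. At one of its points, $g\ge\varepsilon^{-2}$.*

## 6 EXTENSION TO HIGHER RANK AND LARGE GAPS

A planar cycle from Proposition 5.5 visits a very large value $g=\ell$. If we adjoin an eigenvalue with $\hat\mu_1=\ell$, its coordinate is annihilated to first order once per period. The cycle therefore remains attracting in the presence of an arbitrarily dominant eigenvalue.

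Lemma 4.1 transfers this cycle to every rank. In high dimension, the Gram matrices of a Gaussian initialization concentrate at multiples of $I_k$ determined by the eigenvalue multiplicities. We choose the multiplicities so that this point lies on the cycle. The details, and the proof of Corollary 3.3, are in §C.

## 7 CONCLUSION

The multipliers (2) suggest that ScaledGD should keep selecting the leading subspace up to $\eta=2$. As a guarantee over all spectra, subspace selection ends exactly at $\eta=1$. Every step size in $(1,2]$ admits stable cycles orthogonal to the leading eigenspace, and these can capture Gaussian initializations with overwhelming probability.

Two questions remain open. The first is whether infinitely many cycles coexist for a set of targets of positive Lebesgue measure. The second is whether failure with high probability can be made insensitive to the scale of the initialization.

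## A PROOFS :: GRAM DYNAMICS AND EXCURSIONS

### A.1 Proof of Lemma 4.1

**Step 1: stability of the Gram orbit.** At a tuple $(w_iI_k)$ we have $N_i=\nu_iI_k$, where $\nu_i=1-\eta+\eta\mu_i/g$. The derivative of the Gram recursion there is

$$\dot G_i^+=\nu_i^2\dot G_i-\frac{2\eta\mu_i\nu_iw_i}{g^2}\sum_j\dot G_j.$$

This acts on each matrix entry exactly as the derivative for $k=1$ does. Hence the periodic orbit through $(w_iI_k)$ is attracting. Choose $\mathcal N$ so that Gram orbits starting there have $G\succ0$ and converge geometrically to it.

**Step 2: convergence of the factors.** If $w_i=0$, then $G_i\to0$ geometrically, and so does $X_t^{(i)}$. If $w_i>0$, periodicity forces the product of the $\nu_i$ over a period $T$ to be $\pm1$. Therefore $X^{(i)}_{t+2T}=X_t^{(i)}(I_k+O(\varrho^t))$ for some $\varrho<1$. The factors are bounded, so they converge geometrically along every residue class modulo $2T$. The limits have Gram matrices $g_tI_k\succ0$, and by continuity they form a periodic orbit. □

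### A.2 Proof of Lemma 4.2

**Step 1: the two forward steps.** Put $\rho=\sin2\varphi/\sin\psi$. From (6),

$$(1-y)\cos\varphi=\rho\cos(\psi-\varphi),\qquad(1+y)\sin\varphi=\rho\sin(\psi-\varphi).\tag{13}$$

Thus the first step gives exactly $\varphi_+=\langle\psi-\varphi\rangle$ and $g_+=\alpha^2\varepsilon^2\rho^2/(1+\varepsilon y)$. By (4), the second step changes the angle by $O(\varepsilon)$ and gives $g_{++}=(\varepsilon\rho)^{-2}(1+O(\varepsilon))$. Both errors are smooth in $(\varphi,\psi,\varepsilon)$ and vanish at $\varepsilon=0$. This proves (i).

**Step 2: scalar return paths.** For $g\ne1$ we have $T_0(\varphi,g)=(\varphi,b(g))$, where $b(g)=\alpha^2(g-1)^2/g$. The two preimages of $q>0$ solve $g+1/g=2+q/\alpha^2$. The larger one, $\omega(q)$, is increasing in $q$ and satisfies

$$1+q/\alpha^2<\omega(q)<2+q/\alpha^2.\tag{14}$$

Since $d\log b/d\log g=(g+1)/(g-1)$, both inverse branches are $1$-Lipschitz in logarithmic coordinates.

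A *chain* is a sequence $q_0=1,q_1,\dots$ with $b(q_{j+1})=q_j$ for all $j$, and $q_{j+1}=\omega(q_j)$ for all large $j$. We claim that for each $\kappa>0$ there are finitely many chains whose values $\log q_j$ are $\kappa$-dense in a half-line $[a,\infty)$.

If $\alpha=1$, the chain $q_j=\omega^j(1)$ suffices, because (14) gives $q_j\to\infty$ and $q_{j+1}/q_j\to1$.

If $\alpha<1$, put $\gamma=1-\alpha$. The substitution $g=\alpha x^2/\gamma$ lifts $b$ to the map $x\mapsto\alpha x-\gamma/x$ of the circle $\mathbb R\cup\{\infty\}$. In the metric $dx/(1+x^2)$, its derivative is

$$\frac{\alpha x^2+\gamma}{\alpha^2x^2+\gamma^2}\ge\min\{1/\alpha,1/\gamma\}>1.$$

Every arc therefore eventually covers the circle, so the iterated $b$-preimages of $1$ are dense in $(0,\infty)$. Choose finitely many of them in $[1,\omega(1)]$ that are $\kappa$-dense in logarithmic scale. Extend each backward using $\omega$. The images of $[1,\omega(1)]$ under the iterates of $\omega$ cover $[1,\infty)$, and the Lipschitz bound proves the claim.

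**Step 3: perturbation along a chain.** Fix $\kappa$ and its finite family of chains. For small $\varepsilon_0$, choose a chain and an index $m$ with

$$\big|-\tfrac12\log(\varepsilon_0^2q_m)-c\big|\le\kappa.$$

The numbers $q_j$, $j\ge1$, are bounded away from $0$ and $1$. By (14), they satisfy $q_j\ge j-O(1)$. Hence

$$\sum_{j=1}^m\frac{\varepsilon}{q_j}=O(\varepsilon\log q_m)=O\big(\varepsilon_0\log(1/\varepsilon_0)\big).\tag{15}$$

Use the coordinates $\zeta=(\varphi,\log g)$. When $\log g$ is within a small fixed distance of $\log q_j$, formula (4) shows that $T_\varepsilon-T_0$ and its first derivatives in $(\zeta,p)$ are $O(\varepsilon/q_j)$. The contraction

$$\zeta\mapsto T_0^{-1}\big(\zeta'-(T_\varepsilon-T_0)(\zeta)\big)$$

therefore defines an inverse branch of $T_\varepsilon$ within $O(\varepsilon/q_j)$ of the corresponding branch of $T_0$. Its Jacobian is $\operatorname{diag}(1,d_j)+O(\varepsilon/q_j)$ with $|d_j|\le1$, and its $p$-derivative is $O(\varepsilon/q_j)$.

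A gate point has $\zeta=(\varphi,0)+O(\varepsilon)$ in $C^1$. Apply the $m$ inverse branches in succession. The unperturbed branches are nonexpanding, so the accumulated errors in values and first derivatives are bounded by a constant times (15). In particular, every point stays in the required neighborhood. The composition equals $(\varphi,\log q_m)+o(1)$ in $C^1$. Letting $\kappa\to0$ sufficiently slowly as $\varepsilon_0\to0$ proves (ii). □

## B PROOFS :: ATTRACTING CYCLES AT RANK ONE

### B.1 Proof of Lemma 5.1

**Step 1: the determinant.** Take $K_0=A$ and designate its second passage. If this passage goes from $\varphi$ to $\varphi'$, the limiting value of $\det D\mathcal F$ is

$$\cot(\varphi+\varphi')-2\cot2\varphi=\frac{\tan^3\varphi-\tan\varphi'}{\tan\varphi\,(\tan\varphi+\tan\varphi')}.$$

It vanishes at $(\varphi_0,\varphi_1)$. As the angle entering $A$ varies, (9) shows that $\varphi$ has derivative $2\tau-1\ne0$, while $\varphi'$ has derivative zero. The zero is therefore simple.

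**Step 2: the transverse multipliers.** For $j\ge1$, begin at $\varphi_1$ with the passage $\cot\psi=1-\sqrt2\,\theta_j$, and designate it. It is regular and has $y=\theta_j$. By (13) and $\theta_j>1$, it ends at an angle $\varphi'\in(0,\pi/2)$.

At fixed $c$ and $p$, the quantity $\rho^2=1-2y\cos2\varphi+y^2$ is constant. Therefore

$$\frac{dy}{d\varphi}=-\frac{2y\sin2\varphi}{y-\cos2\varphi}\ne0.$$

Complete $K_j$ by $\varphi'\to\varphi''\to\varphi_1$, using any $\varphi''\in(0,\pi/2)$ other than $\pi/2-\varphi'$ and $\pi/2-\varphi_1$. □

### B.2 Proof of Lemma 5.2

**Step 1: appending a passage.** On a regular branch, Lemma 4.2 and the implicit function theorem solve the passage equations in the form

$$\varphi'=\bar u(\varphi,\psi',p),\qquad\psi=\bar v(\varphi,\psi',p),\qquad\psi'\in\Sigma.$$

Here $(\bar u,\bar v)$ is within $e=o(1)$ of $(f_c,\psi_c)$ in $C^1$. One bound $e$ serves all of our finitely many labels.

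Start from the empty word, with $u(z,s,p)=z$. Suppose a word has exit function $u$ with $|u_s|\le2e$, and that its values lie in the domain of a regular passage. Then

$$\psi=\bar v(u(z,\psi,p),s,p)$$

is a contraction equation on $\Sigma$. Let $\chi(z,s,p)$ be its solution. The extended word has exit function $u'=\bar u(u(z,\chi,p),s,p)$.

Differentiation gives $|\chi_s|\le2e$ and $|u'_s|\le e+4Le^2\le2e$. The hypothesis is thus preserved for words of any length. Differentiation also gives

$$\begin{aligned}u'&=f_c(u,p)+o(1),&u'_z&=(\partial_\varphi f_c+o(1))u_z,\\u'_p&=(\partial_\varphi f_c+o(1))u_p+\partial_pf_c+o(1),\qquad&\chi_z&=(\partial_\varphi\psi_c+o(1))u_z.\end{aligned}\tag{16}$$

The right sides are evaluated at $(z,\chi,p)$, and the errors do not depend on the word.

The entrance coordinate $v$ is obtained by composing the junction maps $\chi$ backward. After $j$ passages, $|u_z|\le L^j$. For any word beginning with $A$, it follows that

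$$|v_s|\le2e,\qquad|v_z|\le3.5+o(1)+\sum_{j\ge1}(2e)^jL^{j+1}\le4.$$

Of the conditions in (12), only the bound on $u_z$ remains to be checked.

**Step 2: forgetting the entrance angle.** Put $l_0=\lceil\log_2(1/|I|)\rceil$, and begin with $A^N$, where $N$ is any integer with $L^{l_0+4}10^{-N}\le\delta$. By (10) and (16), the angle returns to $J$ after each block, and at the end

$$|u-\varphi_1|\le\delta,\qquad|u_z|\le10^{-N},\qquad1\le u_p\le2.$$

During the next $l_0+4$ passages we will have $|u_z|\le\delta$. In particular, at fixed $p$, the exit angle varies by at most $\delta$ with $(z,s)$.

**Step 3: amplifying the parameter.** Append expanding passages aimed alternately at $\varphi_2$ and $\varphi_1$. If $|u_p|\ge1$, then (9), (11), and (16) give

$$|u'_p|\ge(1.8\tan\psi-1-o(1))|u_p|-\tan\psi-o(1)\ge2|u_p|.$$

Thus $u$ stays monotone in $p$. Write $u^\pm=u(\varphi_1,\pi/2,p_\pm)$ and $D=|u^+-u^-|$. Initially $D\le4\delta^2$. After $l$ expanding passages we have $D\ge2^l|I|$, while a single passage gives $D'\le L(D+\delta)$.

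At each passage, choose the label so that the midpoint of the new values $u^\pm$ is within $\delta$ of the target angle. Stop at the first arrival near $\varphi_i$ with $D\ge6\delta$. Up to and including that arrival, $D\le8L^2\delta$. All exit angles are then within $9L^2\delta$ of their current target.

These bounds also show inductively that the labels can be chosen. The unadjusted label misses the next target by at most $10L^3\delta$. Since $10\le|\partial_cf_c|\le L/2$, changing it by at most $L^3\delta$ centers the limiting midpoint. Rounding to the net costs at most $\delta/2$, and (16) costs $o(1)$. For small $\delta$, all data remain in the neighborhoods of §5.1.

**Step 4: conclusion.** Since $2^l|I|\le D<1$, the process stops within $l_0$ passages. Call the resulting word $V_i$. The values $u^\pm$ lie on opposite sides of $\varphi_i$, each at distance at least $2\delta$. Step 2 now gives the endpoint inequalities and tameness.

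Appending $K_j$ to $V_1$ adds at most three passages. Their angles are within $O(L^5\delta)$ of the limiting ones, so the exit angle lies in $J$. The bound $|u_z|\le\delta$ still holds. □

### B.3 Proof of Lemma 5.3

Denote the entrance, junction, and exit points by $(z_i,s_i)$, $0\le i\le N$. They must satisfy

$$z_i=u_i(z_{i-1},s_i,p),\qquad s_{i-1}=v_i(z_{i-1},s_i,p).$$

We either prescribe $z_0$ and $s_N$, reading off $z_N$ at the end, or take the indices modulo $N$. In both cases the right sides map a product of copies of $J$ and $\Sigma$ into itself. By (12), this map is a $1/2$-contraction in the norm $\max_i\max(|z_i|,|s_i|/10)$. Existence, uniqueness, and continuity follow.

For two solutions, let $d_i$ be their distance at index $i$. Then $d_i\le1$, and the same bounds give

$$d_i\le\tfrac12\max(d_{i-1},d_i,d_{i+1}),\qquad0<i<N.$$

Hence $d_i\le\frac12\max(d_{i-1},d_{i+1})$. Iterating proves the estimate. □

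### B.4 Proof of Proposition 5.4

We argue by induction on $j$. Suppose $W_j$ is a loop over $I_j\subset I$ along which $|m_i|\le1/2$ for all $i<j$. For $j=0$, take the empty word and $I_0=I$.

**Step 1: preserving the earlier bounds.** Obtain $V_1$ over $I_j$ from Lemma 5.2. The $m_i$ are multiplicative under concatenation, and by compactness they are bounded on the segments of $V_1K_j$. For large $a$, the loop $W'=W_j^aV_1K_j$ therefore has $|m_i|\le1/2$ for all $i<j$.

**Step 2: cancelling $m_j$.** Consider the periodic segment of $W'$, which is continuous in $p$ by Lemma 5.3. Let $\varphi(p)$ be the angle at which it enters the final block $K_j$. By Lemma 5.1, at the designated passage

$$\Delta_j=\beta_j(\varphi(p)-\varphi_1)+O(L^4\delta^2)+o(1),\qquad\beta_j\ne0.$$

Lemma 5.2 shows that this has opposite signs at the endpoints of $I_j$. Hence $m_j=0$ on the periodic segment at some $p_\star\in I_j$.

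**Step 3: a bound for all segments.** The multiplier $m_j$ of one copy of $W'$ is continuous in its boundary data and in $p$. Apply Lemma 5.3 to compare any segment of $(W')^b$ with the repeated periodic segment. We obtain an interval $I_{j+1}\subset I_j$ around $p_\star$ and an integer $b_0$, both independent of $b$, such that all but the first and last $b_0$ copies have $|m_j|\le1/2$. The exceptional copies contribute a bounded factor. For large $b$, the loop $W_{j+1}=(W')^b$ completes the induction. □

### B.5 Proof of Proposition 5.5

We use the Poincaré–Miranda theorem (Kulpa, 1997): a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces normal to the $i$th coordinate.

**Step 1: three equations.** Take $W$ and $I'$ from Proposition 5.4. Take $V_2$ over $I'$, beginning with at least $N$ copies of $A$. For an integer $a$ to be chosen, consider the segment of $W^aV_2$ with data

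$$(z,p,s)\in J\times I'\times[\pi/2-\delta,\pi/2+\delta].$$

It leads from $\xi_{\rm in}=(z,v)$ to $\xi_{\rm out}=(u,s)$. Define $(e_1,e_2)=\mathcal F(\xi_{\rm out},p)-\mathcal G_{c_\star}(\xi_{\rm in},p)$. By Lemma 4.2,

$$e_1=s-u-z+o(1),\qquad e_2=\log\frac{\sin2u}{\sin2\varphi_2}+p-\log\sin s+o(1).$$

Let $e_3$ be the trace of the ordered product of the matrices (7) along the segment, including the closing matrix $\widetilde J(\xi_{\rm out},\xi_{\rm in},p)$ with label $c_\star$. All three functions are continuous on the box.

**Step 2: signs of $e_1$ and $e_2$.** We have $|s-u-\varphi_1|\le r/4+10L^2\delta<r/2$. Hence $e_1$ has opposite signs on the faces $z=\varphi_1\pm r$.

On the two faces determined by the endpoints of $I'$, Lemma 5.2 and (11) show that the first term of $e_2$ has opposite signs and magnitude at least $1.8\delta$. The other terms total at most $2\delta^2+o(1)$. Thus $e_2$ has opposite signs on these faces.

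**Step 3: sign of the trace.** On the faces $s=\pi/2\pm\delta$, every factor in the product has $|\cot\psi|\ge\delta$. Put $\kappa=\delta/(2L)$. By (7),

$$\widetilde J\begin{pmatrix}\pm\kappa\\1\end{pmatrix}=(\pm2\kappa\cot2\varphi-\cot\psi)\begin{pmatrix}0\\1\end{pmatrix}+o(1).$$

The scalar coefficient has the sign of $-\cot\psi$ and magnitude at least $\delta/2$. Since $(0,1)$ is the average of $(\kappa,1)$ and $(-\kappa,1)$, all four entries of $\widetilde J$ in that basis have the sign of $-\cot\psi$. The required bound on $\varepsilon_0$ is independent of the number of factors.

The sign of $e_3$ is consequently the product of these signs. Each regular passage keeps its sign throughout the box, while the closing factor has opposite signs on the two faces. Hence so does $e_3$.

**Step 4: attraction.** The Poincaré–Miranda theorem gives a point with $e_1=e_2=e_3=0$. The first two equations close the segment into a periodic orbit. The third says that its planar Jacobian has trace zero.

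The word $V_2$ and the closing passage contribute to each $m_j$ a factor bounded by a constant $C$ independent of $a$. Thus $|m_j|\le C2^{-a}$ on the cycle for all $j$. Choose $a$ with $C2^{-a}<1$. The eigenvalues of the full Jacobian are

$$\pm\sqrt{-m_0},\quad m_1,\ \dots,\ m_{n-2},$$

so the cycle is attracting.

During the initial blocks $A$ of $V_2$, the angle stays below $\pi/4$ for at least $N$ consecutive steps. At $\xi_{\rm out}$ it exceeds $\pi/4$. The minimal period is therefore at least $N$. Finally, (11) gives $\rho=\sin2u/\sin s<0.8$ at the closing passage. Two steps later, §A.2 gives $g=(1+o(1))(\varepsilon\rho)^{-2}\ge\varepsilon^{-2}$. □

### B.6 Proof of Theorem 3.1

Choose $\varepsilon_\star$ so that §5 applies to every $\varepsilon_0<\varepsilon_\star$. Let $\mathcal O_N$ be the set of $\varepsilon\in(0,\varepsilon_\star)$ for which the Gram recursion has an attracting cycle of minimal period at least $N$ in the relative interior of the invariant face. The implicit function theorem for $T_\varepsilon$, together with continuity of the multipliers, shows that $\mathcal O_N$ is open. Proposition 5.5 shows that it is dense. On the residual set $\bigcap_N\mathcal O_N$ there are infinitely many such cycles.

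It remains to pass from $w$ to the iterate $x$, where $w_i=x_i^2$. Each Gram cycle lifts to a cycle of (1) in $\mathcal E$, with the same period or twice that period. Both coordinates in $\mathcal E$ are nonzero along it, so it contains no eigenvector, and squaring these coordinates is a local diffeomorphism. Its planar multipliers therefore lie inside the unit disc. Over one Gram period, its transverse multipliers have modulus $\sqrt{m_j}<1$. Hence the lifted cycle is attracting. □

## C PROOFS :: HIGHER RANK AND THE UNIVERSAL RANGE

### C.1 Proof of Theorem 3.2

**Step 1: a dominant eigenvalue.** Apply Proposition 5.5 in dimension two, with $\varepsilon_0$ small enough that the cycle contains a point with $g=\ell>R(1+\varepsilon)$. Consider the three eigenvalues

$$(\mu_1,\mu_2,\mu_3)=\frac\alpha\eta(\ell,\,1+\varepsilon,\,1-\varepsilon).$$

The cycle lies in the face $w_1=0$. Its transverse multiplier is $\prod_t\alpha^2(1-\ell/g_t)^2=0$, so it is attracting for the three-variable recursion. Fix a point $(0,w_2,w_3)$ on it. Scale the $\mu_i$ and $w_i$ together so that $w_2+w_3=1$.

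**Step 2: concentration.** Give the three eigenvalues multiplicities

$$n_1=k,\qquad n_2=\lfloor nw_2\rfloor,\qquad n_3=n-k-n_2.$$

At initialization, $\mathbb EG_i=(n_i/n)I_k\to w_iI_k$. Each entry of $nG_i$ is a sum of at most $n$ independent products of two standard Gaussian variables. By Bernstein's inequality, the probability that an entry of $G_i$ deviates from its mean by a fixed amount is exponentially small in $n$.

The neighborhood $\mathcal N$ in Lemma 4.1 does not depend on $n$. The initial Gram tuple therefore lies in $\mathcal N$ with probability at least $1-e^{-cn}$ for all large $n$, which proves (i). On this event $X_t^{(1)}\to0$ geometrically, and $\sigma_{\min}(X_t)$ is bounded away from zero. Part (ii) follows from

$$\|P_\star P_t\|_2\le\|X_t^{(1)}\|_2/\sigma_{\min}(X_t).$$

**Step 3: range initialization.** For $X_0=M\Omega$, we have $\mathbb EG_i=\mu_i^2(n_i/n)I_k$. Choose the common scaling instead so that $w_2/\mu_2^2+w_3/\mu_3^2=1$, and take $n_2=\lfloor nw_2/\mu_2^2\rfloor$. Step 2 then applies unchanged. □

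### C.2 Proof of Corollary 3.3

For $0<\eta<1$, Anonymous (2026, Corollary B.10) proves that (1) converges almost surely to a global minimizer whenever $M\succ0$, $\lambda_k>\lambda_{k+1}$, and $X_0$ has a density. Hence $P_t\to P_\star$.

For $\eta=1$, we have $\operatorname{range}(X_t)=M^t\operatorname{range}(X_0)$. This is subspace iteration, which converges to the leading eigenspace whenever $P_\star X_0$ has rank $k$.

For $1<\eta\le2$, Theorem 3.2 gives failure on a set of positive measure.

For $\eta>2$, put $Y_t=(1-\eta)^{-t}X_t$. Then

$$\|Y_{t+1}-Y_t\|_2\le\frac{\eta\lambda_1}{(\eta-1)^{2t+1}\sigma_{\min}(Y_t)}.$$

If $\sigma=\sigma_{\min}(X_0)$ is large, induction gives $\sigma_{\min}(Y_t)\ge\sigma/2$ and $\sup_t\|Y_t-X_0\|_2=O(1/\sigma)$. Consequently $\sup_t\|P_t-P_0\|_2=O(1/\sigma^2)$. Recovery therefore fails on the nonempty open set where $\|P_0-P_\star\|_2>1/2$ and $\sigma$ is sufficiently large. □
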